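\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,natbib,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gJ}{\mathcal{J}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Leb}{\mathsf{Leb}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tpi}{\widetilde\pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
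\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\title{Volume Lower Bounds for Metric Learning in\\ Optimal Transport Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) turns a multivariate score into a prediction region by pulling back a ball from a reference distribution. Minimum-Volume OTCP shrinks this region by tuning a Mahalanobis ground cost, and is exactly volume-optimal for Gaussian scores at the population level. We prove limits on this approach that hold for every positive-definite metric. They concern population regions with the spherical uniform reference. The score law on $\R^d$ is assumed to satisfy a logarithmic Sobolev inequality and to have a log-density with bounded Hessian, with constants free of $d$. We show that the log-volume of the region exceeds the minimum by at least $c\D^2/d-Cd^{3/4}$, where $\D$ is the negentropy of the score. For linear mixtures of i.i.d.\ components from a fixed law in this class, the best metric is therefore optimal if the components are Gaussian, and loses a factor exponential in $d$ otherwise. We also show that every such region is matched in root volume, up to a factor $1+o(1)$, by a convex set with the same coverage. For bimodal components, this makes the limiting root-volume loss arbitrarily large.
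\end{abstract}

\section{Introduction}
Conformal prediction converts a fitted model into a set that contains a future response with probability at least $1-\alpha$ \citep{vovk}. Many constructions share this guarantee, so they are compared by size. For a response $Y\in\R^d$, a predictor $\widehat\mu$, and a residual score $S=Y-\widehat\mu(X)$ with law $\gP$, the natural benchmark is
\[
V^\star=\inf\{\Leb(A):\gP(A)\ge1-\alpha\},
\]
the volume of a highest-density region.

OT-based conformal prediction (OTCP) transports $\gP$ to a radial reference law and accepts the scores that land in a central ball. \citet{zhang} recently proposed Minimum-Volume OTCP (MV-OTCP), which uses the ground cost $(s-u)^\top M(s-u)$ and selects $M\succ0$ to minimize the volume $\gJ(M)$ of the accepted region. They show that the minimizer can be estimated consistently under regularity conditions. They also show that $\min_M\gJ(M)=V^\star$ for elliptical laws with a nonincreasing generator. Their analysis does not compare $\inf_M\gJ(M)$ with $V^\star$ for other laws. No better estimator of the metric or of the transport map can reduce this approximation error.

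We bound this error from below in high dimension. We use the spherical uniform reference, as in the elliptical example and the experiments of \citet{zhang}. Throughout, the score has a log-density with bounded Hessian and satisfies a logarithmic Sobolev inequality, with constants free of $d$ (Assumption~\ref{ass:main}). In this setting we obtain three results.
\begin{itemize}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item Every metric satisfies $\log\{\gJ(M)/V^\star\}\ge c\,\D(\gP)^2/d-Cd^{3/4}$, where $\D(\gP)$ is the relative entropy of $\gP$ with respect to the closest Gaussian. There is no restriction on the eigenvalues of $M$.
\item For scores that are linear mixtures of i.i.d.\ components with a fixed law, metric learning is asymptotically optimal in root volume if and only if that law is Gaussian. Otherwise $\inf_M\gJ(M)/V^\star$ grows exponentially in $d$, and this order of growth is sharp.
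\item For every metric, some convex set of coverage at least $1-\alpha$ has root volume at most $\{1+o(1)\}\gJ(M)^{1/d}$. For two-component Gaussian mixtures, it follows that the limiting root-volume loss can exceed any given constant.
\end{itemize}

\section{Related work}

\textbf{Transport regions and their volume.}
Transport quantile regions were introduced by \citet{cghh} and \citet{hallin}. \citet{beirlant} use their volumes as risk measures, and \citet{thurin} and \citet{klein} conformalize them. Closest to our question are two sufficient conditions for exact volume optimality: the elliptical example of \citet{zhang}, and the condition of \citet{kondratyev} that the Jacobian of the rank map be radial and induce a decreasing density. The latter authors also note that transport regions are connected, and so can fail to match multimodal level sets. This obstruction does not quantify the excess volume, and it is absent for log-concave laws. \citet{braun} minimize volume over norm-based sets instead. We know of no earlier quantitative lower bound on the excess volume that holds over all Mahalanobis costs.

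\textbf{Convexity and entropy inequalities.}
Our use of the Blaschke--Santal\'o inequality to compare a measure with the gradient of its potential is inspired by the inverse logarithmic Sobolev inequality of \citet{aksw}, the moment measures of \citet{ck}, and the transport inequality of \citet{fathi}. We pass from the deficit in Stam's inequality to negentropy by a theorem of \citet{fil}. Our treatment of ill-conditioned metrics is guided by the convergence of Brenier maps to the Knothe map \citep{cgs}. The short upper bound in Proposition~\ref{prop:upper} adapts an argument of \citet{cf}.

\section{Lower bound for minimum-volume OTCP}

\subsection{Recap of the population objective}
Fix $\alpha\in(0,1)$ and $d\ge2$. Let $\gQ$ be the spherical uniform law: its direction is uniform on the unit sphere, and its radius is independent and uniform on $(0,1)$. For $M\succ0$, let $T_M$ be the optimal map from $\gP$ to $\gQ$ for the cost $(s-u)^\top M(s-u)$. By Brenier's theorem, in the form of \citet[Lemma~3.1]{zhang}, it is the almost everywhere unique map such that
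\begin{equation}\label{eq:brenier}
(T_M)_\#\gP=\gQ,\qquad MT_M=\nabla\psi\quad\text{for a convex function }\psi.
\end{equation}
The population prediction set is $\widehat\mu(x)+\gA_M$, where
\[
\gA_M=\{s:\|T_M(s)\|\le1-\alpha\},\qquad \gJ(M)=\Leb(\gA_M).
\]
Write $\gJ^\star=\inf_{M\succ0}\gJ(M)$. MV-OTCP minimizes over a compact class of metrics, so its oracle volume is at least $\gJ^\star$. Since $\gP(\gA_M)=1-\alpha$, we have $\gJ^\star\ge V^\star$.

\subsection{Theoretical results}

\begin{assumption}\label{ass:main}
There is $L\ge1$ such that, after an invertible affine change of coordinates, $\gP$ has a density $f=e^{-W}$ with $W\in C^2(\R^d)$ and the following hold. (i) $\|\nabla^2W(s)\|_{\rm op}\le L$ for all $s$. (ii) $\int g^2\log g^2\,d\gP\le2L\int\|\nabla g\|^2\,d\gP$ for all smooth $g$ with $\int g^2\,d\gP=1$.
\end{assumption}

Assumption~\ref{ass:main} allows dependence and multimodality. It holds whenever $L^{-1}I\preceq\nabla^2W\preceq LI$. On the line, it holds for some $L$ whenever $W''$ is bounded and $\liminf_{|s|\to\infty}W''(s)>0$, because $W$ is then a bounded perturbation of a uniformly convex function. This covers all finite mixtures of nondegenerate Gaussians. The assumption passes to products with the same $L$; see \citet[Chapter~5]{bgl} for these facts. Below, $c$ and $C$ denote positive constants that depend only on $(L,\alpha)$ and may change from line to line.

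Let $h(\gP)=-\int f\log f$. The negentropy of $\gP$ is
\[
\D(\gP)=\min_{\Gamma\ \mathrm{Gaussian}}\KL(\gP\|\Gamma)=\tfrac12\log\det\{2\pi e\Cov(S)\}-h(\gP).
\]
It is affine invariant, additive over products, and zero only for Gaussian laws.

\begin{theorem}[Excess volume of every metric]\label{thm:main}
Suppose Assumption~\ref{ass:main} holds. Then, for every $M\succ0$,
\[
\log\frac{\gJ(M)}{V^\star}\ \ge\ c\,\frac{\D(\gP)^2}{d}-Cd^{3/4}.
\]
\end{theorem}

When the negentropy is proportional to $d$, Theorem~\ref{thm:main} gives an exponential loss. The next bound shows that this order cannot be raised.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass:main}, $\log(\gJ^\star/V^\star)\le Cd$.
\end{proposition}

\begin{corollary}[Independent components]\label{cor:ica}
Let $\nu$ be a fixed law on $\R$ satisfying Assumption~\ref{ass:main}. For each $d$, let $\gP$ be any invertible affine image of $\nu^{\otimes d}$. If $\nu$ is Gaussian, then $\gJ^\star=V^\star$ for every $d$. Otherwise,
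\[
1<\liminf_{d\to\infty}(\gJ^\star/V^\star)^{1/d}\le\limsup_{d\to\infty}(\gJ^\star/V^\star)^{1/d}<\infty .
\]
\end{corollary}

The Gaussian case is Example~3.1 of \citet{zhang}. The other case follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}, since $\D(\gP)=d\,\D(\nu)$ and $L$ does not depend on $d$.

\begin{example}[A smooth convex oracle]\label{ex:logconcave}
Let $\nu$ have density proportional to $e^{-s^2/2}/\cosh s$. Then $\nu^{\otimes d}$ is symmetric and strongly log-concave, and its highest-density regions are smooth convex bodies. By Corollary~\ref{cor:ica}, every Mahalanobis transport region is nevertheless exponentially larger than the oracle for large $d$.
\end{example}

\paragraph{Idea of the proof.}
The map $T_M$ has no closed form for general $M$, even when $\gP$ is a product. We rely on one feature of the reference: it gives mass $\eta$ to the ball of radius $\eta$. The potential $\psi$ is thus nearly flat on a set of probability $e^{-o(d)}$. After we freeze the $o(d)$ directions in which $M$ is largest, the corresponding sublevel sets of $\psi$ form a \emph{core}, which is convex on each slice and has volume at most $e^{o(d)}\gJ(M)$. If $\gJ(M)$ is close to $V^\star$, then a flattened version of $\gP$ confined to the core stays close to $\gP$. The confining force has direction $MT_M$. Integration by parts bounds this force from below in terms of Fisher information, and the Blaschke--Santal\'o inequality bounds it from above in terms of entropy. The two bounds are compatible only if $\gP$ is nearly Gaussian.

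\begin{remark}[Estimated and individualized regions]
Fix $d$ and $M$, and let $\widehat\gA_n$ be random regions with $\gP(\gA_M\setminus\widehat\gA_n)\to0$ in probability. Since $f$ is bounded below on compact sets, $\Pr\{\Leb(\widehat\gA_n)\ge a\}\to1$ for every $a<\gJ(M)$. Any estimator that recovers the population region therefore inherits our lower bounds in the limit. The bounds also apply to the individualized oracle of \citet{zhang}, at every $x$ for which the law of $S$ given $X=x$ satisfies Assumption~\ref{ass:main}.
\end{remark}

\section{Comparison with convex prediction sets}
One motivation for transport regions is that they need not be convex. We now measure what this freedom is worth in root volume, the scale on which \citet{zhang} report their real-data results. Define
\[
V_{\rm cvx}=\inf\{\Leb(A):A\text{ convex},\ \gP(A)\ge1-\alpha\}.
\]

\begin{theorem}[No root-volume gain over convex sets]\label{thm:convex}
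Suppose Assumption~\ref{ass:main} holds. Then, for every $M\succ0$,
\[
\gJ(M)^{1/d}\ \ge\ \exp(-Cd^{-1/16}\log d)\,V_{\rm cvx}^{1/d}.
\]
\end{theorem}

On this scale, metric learning is asymptotically no better than the best convex set. Example~\ref{ex:logconcave} shows that it can be strictly worse. Theorem~\ref{thm:convex} also yields explicit constants.

\begin{example}[An arbitrarily large loss]\label{ex:mixture}
Fix $\sigma>0$, and let $\gP=\nu^{\otimes d}$ with $\nu=\frac12N(-1,\sigma^2)+\frac12N(1,\sigma^2)$. Then
\[
\liminf_{d\to\infty}(\gJ^\star)^{1/d}\ge2,\qquad
\limsup_{d\to\infty}(V^\star)^{1/d}\le2\sigma\sqrt{2\pi e}.
\]
Every metric thus pays, asymptotically, at least the root volume of the cube $[-1,1]^d$ spanned by the cluster centers. The loss is at least $(\sigma\sqrt{2\pi e})^{-1}$, which diverges as $\sigma\downarrow0$. See Appendix~\ref{app:example} for the derivation.
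\end{example}

\section{Discussion}
Under Assumption~\ref{ass:main}, a learned Mahalanobis cost can undo any affine distortion of the score, but it cannot compensate for negentropy of order $d$. Closing the gap requires changing another part of the construction, such as the reference law, the form of the cost, or the shape of the accepted reference set.

Some regularity is necessary. The uniform law on a cube has negentropy of order $d$, yet every subset of the cube with coverage $1-\alpha$ has minimum volume. Our proofs use the mass of $\gQ$ near the origin, and we make no claim for the Gaussian reference or for normalized Lebesgue measure on the ball. The constants are not optimized, so the bounds do not conflict with the gains observed in low-dimensional experiments. We do not know whether $\D(\gP)^2/d$ can be replaced by $\D(\gP)$ in Theorem~\ref{thm:main}.

\appendix

\section{Auxiliary lemmas}

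We write $|A|$ for the volume of a set within the affine subspace under consideration, $\B$ for the closed unit ball, and $\kappa_j$ for the volume of the $j$-dimensional unit ball. Stirling's formula gives $\kappa_j\le(2\pi e/j)^{j/2}$ and $d\kappa_d\ge c(2\pi e/d)^{d/2}$. For a subspace $G$, a subscript $G$ denotes orthogonal projection of a vector onto $G$, or the corresponding block of a matrix. A \emph{$G$-slice} of a set is its intersection with a translate of $G$.

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=2pt]
\item Assumption~\ref{ass:main}(ii) implies the Poincar\'e inequality $\operatorname{Var}_\gP(g)\le L\,\E_\gP\|\nabla g\|^2$, and the bound $\gP(g>\E_\gP g+t)\le e^{-t^2/(2L)}$ for $1$-Lipschitz $g$ \citep{bgl}. It also implies $\mathsf W_2(\nu,\gP)^2\le2L\,\KL(\nu\|\gP)$ for every probability measure $\nu$, where $\mathsf W_2$ is the quadratic Wasserstein distance \citep{ov}.
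\item A finite convex function $\varphi$ has an Alexandrov Hessian almost everywhere. For a Borel set $A$ of such points, $\int_A\det\nabla^2\varphi\le|\nabla\varphi(A)|$. If $\nabla\varphi$ pushes a positive density $f_0$ to a density $f_1$, then $f_0=f_1(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere \citep[Section~4]{mccann}.
\item (Blaschke--Santal\'o.) A convex body $K\subset\R^j$ with centroid $b$ satisfies $|K|\,|(K-b)^\circ|\le\kappa_j^2$, where $A^\circ=\{u:\ip uy\le1\text{ for all }y\in A\}$ \citep{schneider}.
\item (Entropy inequality.) $\E_\nu g\le\KL(\nu\|\gP)+\log\E_\gP e^g$ for every $\nu$-integrable $g$.
\end{enumerate}

\subsection{Normalization and basic estimates}
Suppose $S=AS_0+b$ with $A$ invertible, and let $MT_M=\nabla\psi$. Take the polar decomposition $A^\top M=M_0O$, with $M_0\succ0$ and $O$ orthogonal. The map $T_0(s_0)=OT_M(As_0+b)$ pushes the law of $S_0$ to $\gQ$, and $M_0T_0$ is the gradient of the convex function $\psi(As_0+b)$. By \eqref{eq:brenier}, $\gA_M$ is the affine image of the transport region of $S_0$ for the metric $M_0$. Hence Theorems~\ref{thm:main} and~\ref{thm:convex} and Proposition~\ref{prop:upper} are affine invariant.

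In the coordinates of Assumption~\ref{ass:main}, let $\mathcal I=\E_\gP[\nabla W\nabla W^\top]$. Integration by parts gives $\E_\gP\nabla W=0$, $\E_\gP[\nabla W\,S^\top]=I$, and $\mathcal I=\E_\gP\nabla^2W\preceq LI$. Cauchy--Schwarz and (F1) then give $\mathcal I\succeq\Cov(S)^{-1}\succeq L^{-1}I$. We replace $S$ by $\mathcal I^{1/2}(S-\E S)$ and $L$ by $L^2$. Thus we may assume that parts (i) and (ii) of Assumption~\ref{ass:main} hold in the given coordinates, and that
\begin{equation}\label{eq:normal}
\E_\gP S=0,\qquad\E_\gP[\nabla W\nabla W^\top]=I.
\end{equation}
Write $h=h(\gP)=\E_\gP W$.

\begin{lemma}\label{lem:basic}
The following bounds hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\gP(\|S\|>t)\le e^{-t^2/(8L)}$ for $t\ge2\sqrt{Ld}$.
\item $f(s)\le L^{j/2}\int_Hf(s+y)\,dy$ for every $s$ and every subspace $H$ of dimension $j$.
\item $|h|\le Cd$ and $W(s)\le C(d+\|s\|^2)$.
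\item $\gP(|W-h|>t)\le2e^{-ct^2/d}$ for $0\le t\le d$.
\item $e^{-Cd}\le V^\star\le e^{h+C\sqrt d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1), $\E\|S\|^2\le Ld$, and (i) follows. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|W(s+y)-W(s)-\ip{\nabla W(s)}y|\le L\|y\|^2/2.
\end{equation}
Hence $\int_Hf(s+y)\,dy\ge f(s)(2\pi/L)^{j/2}$, which proves (ii). In particular $f\le L^{d/2}$, so $h\ge-Cd$ and $V^\star\ge e^{-Cd}$. The second moment bound gives $h\le Cd$. Applying \eqref{eq:taylor} at $S$ with $y=s-S$ and taking expectations completes (iii).

For (iv), let $\Omega$ be one of the events $\{\pm(W-h)>t\}$, assumed to have positive probability, and let $w=\mathsf W_2\{\gP(\cdot\mid\Omega),\gP\}$. Integrating \eqref{eq:taylor} against an optimal coupling gives $t\le\sqrt d\,w+Lw^2/2$. Thus $ct^2/d\le w^2\le2L\log\{1/\gP(\Omega)\}$.

Finally, $\operatorname{Var}(W)\le Ld$. The set $\{W\le h+\sqrt{Ld/\alpha}\}$ therefore has probability at least $1-\alpha$, and its volume is at most $e^{h+\sqrt{Ld/\alpha}}$.
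\end{proof}

\subsection{A Jacobian bound on slices}
Fix $M\succ0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. A \emph{coordinate subspace} is the span of some of the $e_i$. Write $T=T_M=M^{-1}\nabla\psi$ and $\Theta=T/\|T\|$. Since $\gP$ has full support, $\psi$ is finite on $\R^d$. Statements about $T$ refer to points where $\psi$ has an Alexandrov Hessian and $0<\|T\|\le1$; the remaining points form a null set.

The next lemma says that $T_G$ is unlikely to fall in a small set, even when that set is allowed to depend on the slice.

\begin{lemma}\label{lem:slice}
Let $G$ be a coordinate subspace of codimension $q$, where $1\le q<d$. Let $\Omega\subset\rho\B$ be a Borel set on which $0<r'\le\|T\|\le r$. Suppose $T_G$ maps each $G$-slice of $\Omega$ into a subset of $G$ of volume at most $V$. Then
\[
\gP(\Omega)^2\le\frac{V\kappa_q^2(\rho r\sqrt L)^q}{d\kappa_d\,(r')^{d-1}}.
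\]
\end{lemma}

\begin{proof}
Let $J_G=\det(\nabla^2\psi)_G/\det M_G$, and define $J_{G^\perp}$ likewise. The density of $\gQ$ on $\B$ is $(d\kappa_d\|u\|^{d-1})^{-1}$. By (F2) and Fischer's determinant inequality for positive semidefinite matrices,
\[
d\kappa_d\|T\|^{d-1}f=\det\nabla^2\psi/\det M\le J_GJ_{G^\perp}\quad\text{a.e.}
\]
Cauchy--Schwarz therefore gives
\[
d\kappa_d(r')^{d-1}\gP(\Omega)^2\le\Big(\int_\Omega\sqrt{fJ_GJ_{G^\perp}}\Big)^2\le\int_\Omega J_G\cdot\int_\Omega fJ_{G^\perp}.
\]
The restriction of $\psi$ to a translate of $G$ is convex with gradient $M_GT_G$. By (F2), the integral of $J_G$ over each $G$-slice of $\Omega$ is at most $V$. The first factor is thus at most $V\kappa_q\rho^q$. Likewise, the integral of $J_{G^\perp}$ over each $G^\perp$-slice of $\Omega$ is at most $\kappa_qr^q$. By Lemma~\ref{lem:basic}(ii), $f(s)$ is at most $L^{q/2}$ times the marginal density of $S_G$ at $s_G$. The second factor is thus at most $L^{q/2}\kappa_qr^q$.
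\end{proof}

\subsection{The convex core}
Set
\[
k=\lceil d^{3/4}\rceil,\qquad\eta=e^{-\sqrt d},\qquad\rho_1=\sqrt{d\log d}.
\]
Multiplying $M$ by a positive constant does not change $T$.

\begin{lemma}[Convex core]\label{lem:core}
Let $d\ge d_0(L,\alpha)$. There are $l\in\{k,2k\}$ and a Borel function $\phi:\R^d\to[0,\infty]$ with the following properties, where $F=\spn(e_{l+1},\dots,e_d)$ and $M$ is scaled so that $\lambda_{l+1}=1$.
\begin{enumerate}[label=(\roman*),nosep]
\item On each translate of $F$, the function $\phi$ is either identically $\infty$ or finite and convex. Almost everywhere on $\{\phi<\infty\}$, we have $\nabla_F\phi=\omega M_F\Theta_F$ for a scalar Borel function $0\le\omega\le\eta^{-4}$.
\item $\gP(\{\phi=0\}\cap\rho_1\B)\ge\eta^4/2$.
\item The set $K=\{\phi\le d^2\}\cap\rho_1\B$ satisfies $|K|\le2^{k+2}\gJ(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: A criterion for small volume.}
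Let $G$ be a coordinate subspace of dimension $k$, and let $\Omega\subset\rho_1\B$ be Borel. Suppose $T_G$ maps each $G$-slice of $\Omega$ into a set of volume at most $\eta^{k/2}$. We claim that
\begin{equation}\label{eq:criterion}
|\Omega|\le2\gJ(M).
\end{equation}
Lemma~\ref{lem:slice}, with $r'=1-\alpha$ and $r=1$, gives $\gP(\Omega\setminus\gA_M)^2\le\eta^{k/2}e^{Cd\log d}$. By Lemma~\ref{lem:basic}(iii), $f\ge e^{-Cd\log d}$ on $\rho_1\B$. For large $d$, Lemma~\ref{lem:basic}(v) now gives
\[
|\Omega\setminus\gA_M|\le\exp(-d^{5/4}/4+Cd\log d)\le V^\star\le\gJ(M),
\]
and \eqref{eq:criterion} follows.

\textbf{Step 2: Metrics with $\lambda_{2k+1}\le\eta^3\lambda_k$.}
Take $l=2k$ and $\delta=\eta/d$. Define the compact set
\[
\gR=\{s\in\rho_1\B:\psi(s\pm\delta e_i)-\psi(s)\le\delta\eta\lambda_i\text{ for both signs and all }i\le k\}.
\]
On a line parallel to $e_i$, consider the smallest interval containing all points where $|\partial_i\psi|\le\eta\lambda_i$. By convexity, $\psi$ is $\eta\lambda_i$-Lipschitz on it. A point with $\|T\|\le\eta$ lies in this interval, and can violate the $i$th condition only if it is within $\delta$ of an endpoint. By Lemma~\ref{lem:basic}(ii) with $j=1$, such points have probability at most $2\delta\sqrt L$. Since $\gP(\|T\|\le\eta)=\eta$,
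\[
\gP(\gR)\ge\eta-2k\delta\sqrt L-\gP(\|S\|>\rho_1)\ge\eta/2.
\]
Let $\phi=0$ on $\gR+F$ and $\phi=\infty$ elsewhere. Then (i) holds with $\omega=0$, and (ii) holds.

If $s'\in K$, there is $s\in\gR$ with $s'-s\in F$ and $\|s'-s\|\le2\rho_1$. The function $\psi$ is $\lambda_{2k+1}$-Lipschitz along $F$. Hence, for $i\le k$,
\[
\pm\delta\lambda_i\ip{T(s')}{e_i}\le\psi(s'\pm\delta e_i)-\psi(s')\le\delta\eta\lambda_i+4\rho_1\lambda_{2k+1}.
\]
It follows that $|\ip{T(s')}{e_i}|\le\eta+4\rho_1d\eta^2\le2\eta$. Since $(4\eta)^k\le\eta^{k/2}$, Step~1 applies to $\Omega=K$ and $G=\spn(e_1,\dots,e_k)$. This proves (iii).

\textbf{Step 3: Metrics with $\lambda_{2k+1}>\eta^3\lambda_k$.}
Take $l=k$, so that $\lambda_{k+1}=1$. For $x\in F^\perp$ and $y\in F$, define
\[
a(x)=\min_{y'\in F\cap\rho_1\B}\psi(x+y'),\qquad
\phi(x+y)=\big[\eta^{-4}\{\psi(x+y)-a(x)\}-2\rho_1\big]_+.
\]
Then (i) holds with $\omega=\eta^{-4}\|T\|\mathbf 1\{\phi>0\}$. If $s=x+y\in\rho_1\B$ and $\|T(s)\|\le\eta^4$, convexity gives $\psi(s)-a(x)\le2\rho_1\eta^4$, so $\phi(s)=0$. Together with Lemma~\ref{lem:basic}(i), this proves (ii).

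For (iii), let $G=\spn(e_{k+1},\dots,e_{2k})\subset F$. In the present case $\det M_G\ge\eta^{3k}$. Each slice $K^z=K\cap(z+G)$, $z\in G^\perp$, is compact and convex, and $\psi$ varies on it by at most $\tau=2d^2\eta^4$. The slices with $|K^z|<\eta^{k/4}$ contribute at most $\eta^{k/4}(2\rho_1)^d\le\gJ(M)$ to $|K|$.

For each remaining slice, let $b_z$ be its centroid. Let $\Omega$ be the union of the half-size copies $(K^z+b_z)/2$. This set is Borel, because $|K^z|$ and $b_z$ are Borel functions of $z$. If $s\in(K^z+b_z)/2$ and $y\in K^z$, then $s+(y-b_z)/2\in K^z$. Convexity of $\psi$ gives $\ip{\nabla\psi(s)}{y-b_z}\le2\tau$, that is,
\[
M_GT_G(s)\in2\tau(K^z-b_z)^\circ.
\]
By (F3), $T_G$ maps this slice of $\Omega$ into a set of volume at most
\[
\frac{(2\tau)^k\kappa_k^2}{|K^z|\det M_G}\le(4d^2)^k\kappa_k^2\,\eta^{3k/4}\le\eta^{k/2}.
\]
Step~1 now gives $|K|\le2^k|\Omega|+\gJ(M)\le2^{k+2}\gJ(M)$.
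\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Under the normalization \eqref{eq:normal}, define
\[
\Delta=\frac hd-\frac12\log(2\pi e),\qquad
\eps^2=\frac1d\log\frac{\gJ(M)}{V^\star}+d^{-1/4}.
\]
Steps 1--6 show that
\begin{equation}\label{eq:goal}
\Delta\le C\eps.
\end{equation}
Since $\Delta\le C$, we may assume $\eps\le\eps_0$ for a small constant $\eps_0(L,\alpha)$. The constants in these steps do not depend on $\eps_0$. As $\eps\ge d^{-1/8}$, the dimension is then large, and Lemma~\ref{lem:core} applies. We repeatedly use $\eps^2d\ge d^{3/4}$.

\textbf{Step 1: Confine a flattened density to the core.}
Let $\pi$ be the probability measure with density $f^{3/4}e^{-\phi}/Z$. By Lemmas~\ref{lem:basic}(iv) and~\ref{lem:core}(ii), the event $\{\phi=0,\ W\ge h-Cd^{3/4}\}$ has $\gP$-probability at least $\eta^4/4$. Hence
\begin{equation}\label{eq:Z}
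Z=\E_\gP e^{W/4-\phi}\ge\exp(h/4-Cd^{3/4}).
\end{equation}
Applying Cauchy--Schwarz on $K$ and on $\rho_1\B\setminus K$ gives
\[
\int f^{1/2}e^{-2\phi}\le|K|^{1/2}+e^{-2d^2}|\rho_1\B|^{1/2}+\int_{\|s\|>\rho_1}f^{1/2}.
\]
The same inequality on shells, with Lemma~\ref{lem:basic}(i), bounds the last term by
\[
\sum_{n\ge1}\big\{e^{-n^2\rho_1^2/(8L)}\kappa_d(2n\rho_1)^d\big\}^{1/2}\le e^{-cd\log d}.
\]
Lemmas~\ref{lem:core}(iii) and~\ref{lem:basic}(v) give $|K|\le e^{h+C\eps^2d}$. Since $h\ge-Cd$, we obtain $\int f^{1/2}e^{-2\phi}\le e^{h/2+C\eps^2d}$. In particular $Z$ is finite. Dividing by $Z^2$ shows that $\nu=\pi$ satisfies
\begin{equation}\label{eq:close}
\int(d\nu/d\gP)^2\,d\gP\le e^{C\eps^2d}.
\end{equation}

Any probability measure $\nu$ satisfying \eqref{eq:close} has finite moments of all orders. By Jensen and Cauchy--Schwarz, it also satisfies
\begin{equation}\label{eq:transfer}
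\KL(\nu\|\gP)\le C\eps^2d,\qquad\nu(\Omega)^2\le e^{C\eps^2d}\,\gP(\Omega)\quad\text{for all Borel }\Omega.
\end{equation}
Thus $\mathsf W_2(\nu,\gP)\le C\eps\sqrt d$ by (F1), and $\E_\nu\|S\|^2\le Cd$. Put $\xi=\sqrt d\,\Theta$. For every subspace $H$ of dimension $j$,
\begin{equation}\label{eq:norms}
\big|(\E_\nu\|\nabla_HW\|^2)^{1/2}-\sqrt j\big|\le C\eps\sqrt d,\qquad
(\E_\nu\|\xi_H\|^2)^{1/2}\le\sqrt j+C\eps\sqrt d.
\end{equation}
The first bound follows from \eqref{eq:normal}, because $\nabla W$ is $L$-Lipschitz. For the second, $\Theta$ is uniform on the sphere under $\gP$. Concentration on the sphere gives $\E_\gP\exp\{c(\|\xi_H\|-\sqrt j)_+^2\}\le2$, and we apply (F4).

\textbf{Step 2: Integrate by parts.}
Let $H\subset F$ be a coordinate subspace of dimension $j\ge\eps^2d$. Let $v:\R^d\to H$ be a Borel field that is $C^1$ and $L$-Lipschitz on each translate of $H$, with $\E_\pi\|v\|^2\le Cj$. Put $\gL v=\dv_Hv-\ip{\nabla W}v$. On almost every translate of $H$, the locally Lipschitz field $f^{3/4}e^{-\phi}v$ and its divergence are integrable, so the divergence has integral zero. Therefore
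\begin{equation}\label{eq:ibp}
4\E_\pi\ip{\nabla_H\phi}v=\E_\pi\ip{\nabla W}v+4\E_\pi\gL v=\E_\pi\dv_Hv+3\E_\pi\gL v.
\end{equation}
We claim that
\begin{equation}\label{eq:stein}
|\E_\pi\gL v|\le C\eps\sqrt{dj}.
\end{equation}
For $|t|\le1/(2L)$, the map $s\mapsto s+tv(s)$ is a diffeomorphism of each translate of $H$. Hence $\int f(s+tv)\det(I+t\nabla_Hv)\,ds=1$. Combining \eqref{eq:taylor} with $\log\det(I+t\nabla_Hv)\ge t\dv_Hv-jL^2t^2$ yields
\[
\E_\gP\exp\{t\gL v-Ct^2(j+\|v\|^2)\}\le1.
\]
By (F4) and \eqref{eq:transfer}, $t\,\E_\pi\gL v\le C\eps^2d+Ct^2j$. The choices $t=\pm\eps\sqrt{d/j}/(2L)$ prove \eqref{eq:stein}.

\textbf{Step 3: Bound the confining force from below.}
Take $v=\nabla_HW$, which is admissible by \eqref{eq:norms}. From \eqref{eq:norms}--\eqref{eq:stein},
\begin{equation}\label{eq:force}
4\E_\pi\ip{\nabla_H\phi}{\nabla_HW}\ge j-C\eps\sqrt{dj}.
\end{equation}
For $H=F$, Cauchy--Schwarz gives $\E_\pi\|\nabla_F\phi\|^2\ge cd\ge1$. Since $\|\nabla_F\phi\|^2\le\omega^2\le\eta^{-4}\omega$, we get $\E_\pi\omega\ge\eta^4$. Define
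\[
d\tpi=\frac{\omega\,d\pi}{\E_\pi\omega},\qquad\Lambda=\frac{4\E_\pi\omega}{\sqrt d}\,M.
\]
Then $\tpi\le\eta^{-8}\pi$, so \eqref{eq:close}--\eqref{eq:norms} also hold for $\nu=\tpi$. By Lemma~\ref{lem:core}(i), the left side of \eqref{eq:force} equals $\E_{\tpi}\ip{\Lambda_H\xi_H}{\nabla_HW}$.

Let $H$ be spanned by the last $j$ eigenvectors, where $\eps^2d\le j\le\dim F$. Then $\ell_j=\|\Lambda_H\|_{\rm op}$ is the $j$th smallest eigenvalue of $\Lambda$. Cauchy--Schwarz and \eqref{eq:norms} give $\ell_j(\sqrt j+C\eps\sqrt d)^2\ge j-C\eps\sqrt{dj}$. Hence, for a constant $C_1\ge1$,
\[
\ell_j\ge1-C_1\eps\sqrt{d/j}.
\]
Let $G$ be obtained from $F$ by removing the last $j_0=\lceil4C_1^2\eps^2d\rceil$ eigenvectors. Write $m=\dim G$ and $q=d-m$. Then $1\le q\le C\eps^2d$ and $m\ge d/2$. Using $\log(1-t)\ge-2t$ on $[0,1/2]$,
\begin{equation}\label{eq:det}
\log\det\Lambda_G\ge-2C_1\eps\sum_{j_0<j\le d}\sqrt{d/j}\ge-4C_1\eps d.
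\end{equation}
We also record that $q\log(Cd/q)\le C\sqrt{qd}$, which implies
\begin{equation}\label{eq:codim}
(Cd/q)^q\le e^{C\eps d}.
\end{equation}

\textbf{Step 4: Show that typical slices are large.}
Write $s=x+y$ with $x\in G^\perp$ and $y\in G$. Put $\rho_0=\sqrt{8Ld}$ and
\[
\gT=\{s:\|s\|\le\rho_0,\ |W(s)-h|\le C_2\eps d,\ \phi(s)\le C_2\eps d\}.
\]
By Lemma~\ref{lem:basic}, the first two conditions fail with $\gP$-probability at most $e^{-d}+2e^{-cC_2^2\eps^2d}$. Choose $C_2$ large and then $\eps_0$ small. By \eqref{eq:transfer}, they fail with $\tpi$-probability at most $e^{-\eps^2d}$. Where they hold and the third fails, \eqref{eq:Z} gives
\[
d\tpi/d\gP\le\eta^{-8}e^{W/4-\phi}/Z\le\exp(Cd^{3/4}-\tfrac34C_2\eps d)\le e^{-\eps^2d}.
\]
Thus $\tpi(\gT)\ge1-2e^{-\eps^2d}$.

Consider the compact convex sets
\[
K_x=\{y\in G:\|y\|\le\rho_0,\ \phi(x+y)\le C_2\eps d\},
\]
and call $x$ \emph{large} if $|K_x|\ge e^{h-C_3\eps d}$. On $\gT$ we have $y\in K_x$ and $f\le e^{-h+C_2\eps d}$. By Fubini's theorem and \eqref{eq:codim},
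\[
\gP(\gT\cap\{x\text{ is not large}\})\le e^{(C_2-C_3)\eps d}\kappa_q\rho_0^q\le e^{-\eps d}
\]
for a large enough constant $C_3$. Another use of \eqref{eq:transfer} gives
\begin{equation}\label{eq:typical}
\tpi(\gT\cap\{x\text{ is large}\})\ge1-3e^{-\eps^2d}.
\end{equation}

\textbf{Step 5: Bound the confining force from above.}
For large $x$, let $b_x$ be the centroid of $K_x$, and set
\[
v(x+y)=y-b_x,\qquad g_x(u)=\max_{y'\in K_x}\ip u{y'-b_x}.
\]
For other $x$, set $v=0$ and $g_x=0$. Each $g_x$ is nonnegative and positively homogeneous. If $x$ is large and $y'\in K_x$, convexity gives
\[
\ip{\nabla_G\phi(s)}{y'-y}\le\phi(x+y')-\phi(s)\le C_2\eps d.
\]
Hence $g_x(\nabla_G\phi)\le\ip{\nabla_G\phi}v+C_2\eps d$ holds $\pi$-almost everywhere. The field $v$ is admissible in Step~2 with $H=G$, since $\|b_x\|\le\rho_0$, and it satisfies $\dv_Gv\le m$. By \eqref{eq:ibp} and \eqref{eq:stein},
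\[
\E_{\tpi}\,g_x(\Lambda_G\xi_G)=4\E_\pi\,g_x(\nabla_G\phi)\le m+C\eps d\le(1+C_4\eps)m.
\]
Put $\beta=(1+\eps)(1+C_4\eps)$, and define
\[
\Omega=\{s\in\gT:x\text{ is large},\ g_x(\Lambda_G\xi_G)\le\beta m\}.
\]
Markov's inequality and \eqref{eq:typical} give $\tpi(\Omega)\ge\eps/(1+\eps)-3e^{-\eps^2d}\ge\eps/4$. By \eqref{eq:transfer},
\begin{equation}\label{eq:lowerOmega}
\gP(\Omega)\ge e^{-C\eps^2d}.
\end{equation}

\textbf{Step 6: Apply the Blaschke--Santal\'o inequality.}
On $\Omega$, the vector $\Theta_G$ lies in the convex set
\[
U_x=\beta md^{-1/2}\Lambda_G^{-1}(K_x-b_x)^\circ,
\]
which contains the origin. By (F3), \eqref{eq:det}, and $m^m\kappa_m^2\le(2\pi e)^d$,
\[
|U_x|\le\frac{(\beta m)^md^{-m/2}\kappa_m^2}{|K_x|\det\Lambda_G}\le\overline V:=e^{C\eps d}(2\pi e)^dd^{-m/2}e^{-h}.
\]
For integers $n\ge0$, let $r_n=e^{-n/d}$ and $\Omega_n=\Omega\cap\{r_{n+1}<\|T\|\le r_n\}$. On $\Omega_n$ we have $T_G\in r_nU_x$. Lemma~\ref{lem:slice}, with $V=r_n^m\overline V$, gives
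\[
\gP(\Omega_n)^2\le e\,r_n\,\frac{\overline V\kappa_q^2(\rho_0\sqrt L)^q}{d\kappa_d}.
\]
By \eqref{eq:codim}, $\kappa_q^2(\rho_0\sqrt L)^q\le(Cd/q)^qd^{-q/2}\le e^{C\eps d}d^{-q/2}$. Since $m+q=d$ and $d\kappa_d\ge c(2\pi e/d)^{d/2}$, the powers of $d$ cancel:
\[
\gP(\Omega_n)^2\le r_ne^{C\eps d}(2\pi e)^{d/2}e^{-h}=r_ne^{(C\eps-\Delta)d}.
\]
As $\sum_n\sqrt{r_n}\le3d$, we obtain $\gP(\Omega)\le3d\,e^{(C\eps-\Delta)d/2}$. Comparison with \eqref{eq:lowerOmega} proves \eqref{eq:goal}.

\textbf{Step 7: Pass to negentropy.}
Let $\mathsf H$ and $\mathsf I$ be the relative entropy and the relative Fisher information of $\gP$ with respect to $N(0,I)$. By \eqref{eq:normal},
\[
\mathsf H=-h+\tfrac d2\log(2\pi)+\tfrac12\E\|S\|^2,\qquad
\mathsf I=\E\|S-\nabla W(S)\|^2=\E\|S\|^2-d.
\]
Thus $\mathsf I/2-\mathsf H=d\Delta$. Theorem~1 of \citet{fil} states that a centered law satisfying the Poincar\'e inequality in (F1) has $\mathsf H\le\theta\,\mathsf I/2$, where $\theta\in(0,1)$ depends only on $L$. Therefore $d\Delta\ge(\theta^{-1}-1)\mathsf H\ge c\,\D(\gP)$. With \eqref{eq:goal}, this gives $\eps^2d\ge c\,\D(\gP)^2/d$, which proves the theorem.
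\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
Take $M=I$ in the coordinates \eqref{eq:normal}, so that $T$ is monotone. Let $s\in\gA_I$ with $s\ne0$. The ball with center $T(s)+\alpha s/(2\|s\|)$ and radius $\alpha/6$ lies in $\B$, and has $\gQ$-measure at least $(\alpha/6)^d/d$. Suppose $T(s')$ lies in this ball, and put $w=T(s')-T(s)$. Monotonicity gives
\[
\tfrac{2\alpha}3\|s'\|\ge\ip{s'}w\ge\ip sw\ge\tfrac\alpha3\|s\|.
\]
Hence $\gP(\|S\|\ge\|s\|/2)\ge e^{-Cd}$, and Lemma~\ref{lem:basic}(i) forces $\|s\|\le C\sqrt d$. Thus $\gJ(I)\le e^{Cd}$, while $V^\star\ge e^{-Cd}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
Lemma~\ref{lem:basic} gives $V_{\rm cvx}\le e^{Cd}$ and $\gJ(M)\ge e^{-Cd}$, so we may assume that $d$ is large. Take $l,F,\phi$ from Lemma~\ref{lem:core}, and put $t=d^{3/4}\log d$.

\textbf{Step 1: Select one slice.}
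Let $K_0=\{\phi=0\}\cap\rho_1\B$. For $x\in F^\perp$, let $K^x=K_0\cap(x+F)$ and $p(x)=\int_{K^x}f$. The function $p$ is supported in $F^\perp\cap\rho_1\B$, has integral at least $\eta^4/2$, and is at most $L^{l/2}$ by Lemma~\ref{lem:basic}(ii). Hence the set
\[
\{x:p(x)\ge\eta^4/(4\kappa_l\rho_1^l)\}
\]
has $l$-dimensional volume at least $\eta^4L^{-l/2}/4$. Since $\int|K^x|\,dx\le2^{k+2}\gJ(M)$, it contains a point $x$ with $|K^x|\le e^{Ct}\gJ(M)$.

Define the convex body $A=K^x+(F^\perp\cap\B)$. By \eqref{eq:taylor} and Jensen's inequality, $\int_{F^\perp\cap\B}f(s+u)\,du\ge e^{-L/2}\kappa_lf(s)$. Therefore
\begin{equation}\label{eq:cylinder}
\gP(A)\ge e^{-L/2}\kappa_l\,p(x)\ge e^{-Ct},\qquad|A|=\kappa_l|K^x|\le e^{Ct}\gJ(M).
\end{equation}

\textbf{Step 2: Enlarge it to the target coverage.}
Suppose the complement of $A+r\B$ has probability greater than $\alpha$. Condition $\gP$ on $A$ and on this complement. The two conditional laws are at $\mathsf W_2$-distance at least $r$, so (F1) gives
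\[
r\le\sqrt{2L\log\{1/\gP(A)\}}+\sqrt{2L\log(1/\alpha)}.
\]
Thus $\gP(A+r\B)\ge1-\alpha$ for $r=C\sqrt t$, and $V_{\rm cvx}\le|A+r\B|$.

\textbf{Step 3: Control the added volume.}
Let $H_j$ be a uniformly random subspace of dimension $j$, and let $\Pi_j$ be the orthogonal projection onto $H_j^\perp$. The Steiner and Kubota formulas \citep{schneider} give
\[
|A+r\B|=\sum_{j=0}^d\binom djr^j\frac{\kappa_d}{\kappa_{d-j}}\,\E|\Pi_jA|,
\]
where a point has zero-dimensional volume $\kappa_0=1$. The inequality of \citet{rs} states that
\[
|\Pi_jA|\cdot\max_z|A\cap(z+H_j)|\le\binom dj|A|.
\]
By Lemma~\ref{lem:basic}(ii), the maximum is at least $L^{-j/2}\gP(A)$. Since $\kappa_n^{1/n}$ decreases in $n$, we also have $\kappa_d/\kappa_{d-j}\le\kappa_d^{j/d}\le(2\pi e/d)^{j/2}$. With $a=r\sqrt{2\pi eL/d}$, it follows that
\[
|A+r\B|\le\frac{|A|}{\gP(A)}\sum_{j=0}^d\binom dj^2a^j\le\frac{|A|}{\gP(A)}(1+\sqrt a)^{2d}.
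\]
Finally, $\sqrt a\le Cd^{-1/16}(\log d)^{1/4}$. Together with \eqref{eq:cylinder}, this gives $V_{\rm cvx}\le\exp(Cd^{15/16}\log d)\,\gJ(M)$.
\end{proof}

\subsection{Derivation of Example~\ref{ex:mixture}}\label{app:example}
We work in the original coordinates of the example. The upper bound in Lemma~\ref{lem:basic}(v) is affine invariant, and $h(\nu)\le\log2+\log(\sigma\sqrt{2\pi e})$. This proves the claim about $V^\star$.

Let $A$ be convex with $\gP(A)\ge1-\alpha$. Fix $n$, take independent $S_1,\dots,S_n\sim\gP$, and put
\[
\overline S=\sum_{i=1}^n\frac{2^{-i}}{1-2^{-n}}\,S_i.
\]
By convexity, $\Pr(\overline S\in A)\ge(1-\alpha)^n$. The coordinates of $\overline S$ are independent. Each is the sum of a uniform variable on $2^n$ equally spaced points, with spacing $\delta\ge2^{1-n}$, and an independent Gaussian with standard deviation at least $\sigma/2$. A Gaussian density $g$ satisfies $\sum_{i\in\mathbb Z}g(u+i\delta)\le\max g+1/\delta$, by unimodality. Each coordinate therefore has density at most $1/2+2^{-n}/\sigma$, and
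\[
V_{\rm cvx}\ge(1-\alpha)^n(1/2+2^{-n}/\sigma)^{-d}.
\]
Letting $d\to\infty$ and then $n\to\infty$ gives $\liminf_dV_{\rm cvx}^{1/d}\ge2$. Theorem~\ref{thm:convex} transfers this bound to $\gJ^\star$.

\end{document}
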